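# Learning Walrasian Equilibria from One Complaint per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Several economic solution concepts, including Nash equilibria and stable matchings, can be learned from polynomially many adversarial counterexamples. We ask whether the same holds for Walrasian equilibria in markets with $m$ indivisible items and gross substitutes valuations. In each round the learner posts prices and an allocation, and an adversary selects one dissatisfied buyer to complain. The answer depends on what the complaint says. If the buyer names a profitable swap, every randomized learner needs $2^{m/2-1}$ expected trials, even with two buyers and marginal values at most $4$. If she names a favorite bundle, an exact equilibrium still takes $2^{\Omega(m)}$ trials. In contrast, if she names a *best replacement* for an item she would give up, an $\varepsilon$-equilibrium can be learned in $O(m+mM/\varepsilon)$ trials, where $M$ bounds the marginal values. If she lists all equally good best replacements, we learn an exact equilibrium for integer valuations in $(mM+1)^2$ trials. Both algorithms are deterministic, never estimate a valuation, and have guarantees independent of the number of buyers.

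## 1 Introduction

Markets for indivisible goods describe applications such as hiring, advertising and spectrum sales. Their central solution concept is the Walrasian equilibrium: prices and a market-clearing allocation at which every buyer holds a bundle she likes best. Kelso and Crawford (1982) proved that it exists when valuations satisfy the gross substitutes condition. Reading items as workers and buyers as firms, it is a stable many-to-one matching with salaries. Classical algorithms find it by questioning buyers of their choice, or by observing the demand of the whole market. A platform may see much less. It announces an outcome, and then hears from somebody who is unhappy with it.

The equivalence query model (Angluin 1988) captures this kind of interaction. A learner proposes a complete solution. Unless the solution is correct, an adversary reveals one of its defects. The objective is to minimize the number of proposals, which we call trials.

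Bei, Chen, and Zhang (2013) studied equilibrium problems under such feedback. They showed that polynomially many trials suffice for Nash equilibria, for the core, and for one-to-one stable matchings. Emamjomeh-Zadeh, Gonczarowski, and Kempe (2020) obtained a polynomial bound for many-to-many matchings with responsive preferences. The algorithms for games and matchings share one plan. They guess the hidden preferences, propose a solution for the guess, and use the counterexample to discard a large share of the remaining guesses.

These results do not cover prices for indivisible goods, and the plan does not extend to them. Gross substitutes valuations form a nonconvex class. They also include all matroid rank functions, which are doubly exponentially many (Knuth 1974). A learner with polynomially many trials must therefore clear the market without identifying the valuations. To the best of our knowledge, it was unknown whether this is possible.

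In this paper, we show that it is impossible with two natural kinds of counterexample, and possible with a third.

- **Profitable swaps are not enough.** Under gross substitutes, a dissatisfied buyer can always improve by adding, dropping or swapping one item. If the complaint names such a move, $2^{m/2-1}$ expected trials are necessary (Theorem 2).
- **Favorite bundles are not enough.** If the complaining buyer reveals a utility-maximizing bundle, an exact equilibrium takes $2^{\Omega(m)}$ trials (Theorem 3).
- **Best replacements are enough.** Suppose the adversary still picks the buyer and the item she gives up, but she names the best thing to take in its place. Then $O(m+mM/\varepsilon)$ trials give an $\varepsilon$-equilibrium (Theorem 4). If she also discloses ties, $(mM+1)^2$ trials give an exact one (Theorem 5).

The upper bounds are polynomial in $M$ rather than in $\log M$. Both lower bounds hold with $M\le 4$, so they are separated from the upper bounds by an exponential factor. Table 1 places the results next to earlier work.

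| | Goal | Feedback | Rounds |
|---|---|---|---|
| Bei et al. (2013) | one-to-one stable matching | one blocking pair | $O(N^2\log N)$ |
| Emamjomeh-Zadeh et al. (2020) | many-to-many stable matching | one blocking pair | $O(N^3\log N)$ |
| Kelso and Crawford (1982) | approximate equilibrium | demands of all buyers | pseudo-polynomial |
| Paes Leme and Wong (2020) | equilibrium prices | aggregate demand | polynomial |
| **Theorem 2** | $\varepsilon$-equilibrium, $0\le\varepsilon<1/m$ | one improving move | $\ge 2^{m/2-1}$ |
| **Theorem 3** | exact equilibrium | one favorite bundle | $\ge\frac12(3/2)^{m/6}$ |
| **Theorem 4** | $\varepsilon$-equilibrium, $\varepsilon>0$ | one best replacement | $\le m(M/\varepsilon+1)+1$ |
| **Theorem 5** | exact equilibrium | one replacement list | $\le (mM+1)^2$ |

*Table 1: Here $N$ is the number of agents in a market without money, $m$ is the number of items, and $M$ bounds the marginal values. The last six rows concern gross substitutes valuations. Exact results assume integer values.*

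## 2 Related Work

Learning from counterexamples goes back to Angluin (1988). It was extended to rankings and clusterings by Emamjomeh-Zadeh and Kempe (2017). Recent work considers rankings with untruthful counterexamples (Alon, Moran, and Moran 2026) and less adversarial ways of generating counterexamples (Braverman et al. 2026). In the trial-and-error model of Bei et al. (2013), the learner needs only a solution and not the hidden input. Our improving-move feedback is their model applied to the local constraints that define a Walrasian equilibrium. Exponential lower bounds are known in that model for subset sum and for linear programs with hidden constraints (Bei et al. 2013, 2015). Our lower bounds follow the approximate fingerprint principle of Angluin (1990), and the new part is the construction of the markets.

Walrasian equilibria for gross substitutes can be computed efficiently from value or demand queries (Murota 1996; Nisan and Segal 2006; see the survey by Paes Leme 2017). Paes Leme and Wong (2020) compute equilibrium prices from aggregate demand alone. Blum et al. (2004) and Lahaie and Parkes (2004) relate preference elicitation to query learning. Jagadeesan et al. (2021) learn matchings with transfers from noisy utility observations. In these works the algorithm either chooses whom to question or receives feedback from the whole market. In ours, the adversary can keep a buyer silent for as long as any other buyer is dissatisfied.

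Our algorithms use classical tools. The first keeps the invariant of the Kelso–Crawford auction, and its analysis uses a variant of the minimizer cut property of Shioura (1998). The second raises whole sets of tied items, as in the auction of Demange, Gale, and Sotomayor (1986). It then cancels a cycle, which is justified by a triangular case of the unique-max lemma of Murota (1996). Murota's algorithms inspect the exchange graph to select a cycle that is safe to cancel. Our learner cannot inspect that graph, so it must obtain a safe cycle from whichever arcs the adversary reveals.

## 3 Setting

There are $n$ buyers and a set $E$ of $m$ items. We use an extra symbol $0$ for "no item", and call the elements of $E\cup\{0\}$ *symbols*. We write $S-j+k$ for $(S\setminus\{j\})\cup\{k\}$, where adding or removing $0$ has no effect.

Buyer $i$ has an unknown valuation $v_i:2^E\to\mathbb R$ with $v_i(\emptyset)=0$ and
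$$0\le v_i(S+k)-v_i(S)\le M\qquad\text{for all }S\subseteq E,\ k\in E .$$
The bound $M$ is known. At prices $p$, her utility is $u_i(S)=v_i(S)-p(S)$, where $p(S)=\sum_{k\in S}p_k$. A bundle is *demanded* if it maximizes her utility. We assume that every valuation has the following property.

**Definition 1 (Gross substitutes).** Let $D$ be demanded at prices $p$, and let $q\ge p$. Then some bundle demanded at $q$ contains every item $k\in D$ with $q_k=p_k$.

A *trial* $(p,X)$ consists of prices $p\in\mathbb R_{\ge0}^E$ and disjoint bundles $X_1,\dots,X_n$, such that every unassigned item has price zero. A *move* of buyer $i$ is a pair $(j,k)$ with $j\in X_i\cup\{0\}$ and $k\in(E\setminus X_i)\cup\{0\}$. Its *gain* is $u_i(X_i-j+k)-u_i(X_i)$.

**Definition 2.** For $\varepsilon\ge0$, a trial is an *$\varepsilon$-equilibrium* if no move of any buyer has gain larger than $\varepsilon$.

A $0$-equilibrium is exactly a Walrasian equilibrium, meaning that every $X_i$ is demanded (Gul and Stacchetti 1999). More generally, the welfare $\sum_i v_i(X_i)$ of an $\varepsilon$-equilibrium is within $2m\varepsilon$ of the optimum. Both facts are proved in Lemma 7.

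In each round the learner submits a trial. If it is an $\varepsilon$-equilibrium, it is accepted and the process ends. Otherwise the learner receives one complaint. For $j\in X_i\cup\{0\}$, define the set of *best replacements* of $j$ by
$$K_i(j)=\operatorname*{argmax}_{k\in(E\setminus X_i)\cup\{0\}}u_i(X_i-j+k).$$

**Definition 3 (Complaints).** We consider four kinds of feedback.

1. An *improving move* is a buyer $i$ and a move $(j,k)$ of hers with gain larger than $\varepsilon$.
2. A *favorite bundle* (for $\varepsilon=0$) is a buyer who does not demand her bundle, together with a bundle that she demands.
3. A *best replacement* is an improving move $(i,j,k)$ with $k\in K_i(j)$.
4. A *replacement list* is a triple $(i,j,K_i(j))$ such that the moves $(j,k)$ with $k\in K_i(j)$ have gain larger than $\varepsilon$.

Every rejected trial admits a complaint of each kind. The kind is fixed in advance, and an adaptive adversary chooses among the valid complaints. No value or gain is ever disclosed.

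## 4 An Extension of Bei et al. (2013) and Its Limits

The guess-and-refute plan of earlier work can be applied directly to integer valuations. The learner chooses any gross substitutes profile that agrees with the inequalities implied by past complaints, and submits an equilibrium of that profile.

**Theorem 1.** *For integer valuations, $\varepsilon=0$ and any of the four kinds of feedback, this learner stops within $2nmM\cdot4^m+1$ trials.*

For games and matchings, a careful choice of the guess makes the plan efficient. The next two theorems show that, under the first two kinds of feedback, no learner avoids the exponential dependence on $m$. Both hold for randomized learners with unlimited computation.

An *assignment valuation* gives each bundle the weight of its best matching into a set of slots. Assignment valuations and matroid rank functions satisfy gross substitutes (Lehmann, Lehmann, and Nisan 2006; Paes Leme 2017).

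**Theorem 2 (Improving moves).** *Let $m\ge4$ be even and $0\le\varepsilon<1/m$. For every learner, there are two buyers with integer assignment valuations and $M=4$, and an adversary reporting improving moves, such that the expected number of trials is at least $2^{m/2-1}$.*

In the hard market, one buyer must receive the correct item from each of $m/2$ pairs. Every wrong selection admits a cycle of swaps through all the pairs whose individual gains have a positive sum. Prices cancel around a cycle, so one of these swaps is always profitable. The cycle does not depend on which selections are wrong, and so reporting its swaps tells the learner nothing about them.

**Theorem 3 (Favorite bundles).** *Let $m$ be a positive multiple of $6$ and $\varepsilon=0$. For every learner, there are three buyers with matroid rank valuations, and an adversary reporting favorite bundles, such that the expected number of trials is at least $\frac12(3/2)^{m/6}$. This holds even if each buyer always reports the lexicographically first of her smallest demanded bundles.*

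Here two buyers with known valuations complain unless certain prices are tied. Whenever those prices are tied, the third buyer has a demanded bundle that does not depend on her hidden valuation. The proofs of Theorems 1–3 are in Appendix A.

## 5 Lazy Ascending Auction (LAA) Algorithm

We now turn to best replacements, and begin with $\varepsilon>0$ and real-valued valuations. The Kelso–Crawford auction is a deferred acceptance procedure. A buyer bids for a whole demanded bundle, and keeps each item until she is outbid. Our learner never sees a demanded bundle. LAA (Algorithm 1) instead treats each complaint as a bid for a single item.

> **Algorithm 1: lazy ascending auction (LAA)**
>
> 1. Set $p=0$, and $X_i=\emptyset$ for every buyer $i$.
> 2. Submit $(p,X)$. If it is accepted, stop.
> 3. Receive a best replacement $(i,j,k)$.
> 4. Take item $k$ from its holder, if it has one, and add it to $X_i$.
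> 5. Increase $p_k$ by $\varepsilon$ and return to Line 2.

The algorithm does not carry out the requested swap, because the buyer keeps $j$. The reason is an invariant: her bundle is always part of a demanded bundle, once the items she holds are discounted by $\varepsilon$. Under this invariant, a best replacement is always a real item, and it belongs to a demanded bundle together with everything she already holds. An arbitrary improving move gives no such guarantee.

### 5.1 Theoretical Analysis

**Theorem 4.** *For every $\varepsilon>0$ and every adversary reporting best replacements, LAA finds an $\varepsilon$-equilibrium within $m(M/\varepsilon+1)+1$ trials.*

Ties among best replacements may be broken adversarially. The theorem also covers buyers who report their most profitable move, since such a move is a best replacement. For integer valuations and $\varepsilon=1/(3m)$, LAA finds a welfare-maximizing allocation in $O(m^2M)$ trials. At the same $\varepsilon$, Theorem 2 shows that improving moves require exponentially many trials. The proof is in Appendix B.

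## 6 Claim-and-Trade (CAT) Algorithm for Exact Equilibria

LAA needs every reported gain to exceed its price increment, and this fails when $\varepsilon=0$. For example, suppose two identical unit-demand buyers hold two identical items. One of them complains at any price difference, however small, and the adversary can use her to hide the rest of the market.

CAT (Algorithm 2) handles this case for integer valuations and replacement lists. It works in phases. During a phase the allocation stays fixed while prices rise from zero. The learner records a *claim* on each symbol whose price has risen. The claim $(i,j)$ on $k$ means that the last complaint to mention $k$ came from buyer $i$, who offered $j$ in exchange. The variable $p_0$ is used only for bookkeeping, and it equals zero whenever a trial is submitted.

> **Algorithm 2: claim-and-trade (CAT)**
>
> 1. Assign all items to buyer $1$.
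> 2. *Start a phase.* Set $p_k=0$ for every symbol $k$, and erase all claims.
> 3. Submit $(p,X)$. If it is accepted, stop. Otherwise receive $(i,j,K)$.
> 4. For each $k\in K$, increase $p_k$ by $1$ and overwrite the claim on $k$ with $(i,j)$.
> 5. If $0\in K$, set $e=0$. Otherwise, if some item has price $M+1$, let $e$ be such an item. If neither holds, return to Line 3.
> 6. Set $k_1=e$. For $t=1,2,\dots$, let $(i_t,k_{t+1})$ be the claim on $k_t$. Stop at the first $t$ for which one of the following holds.
>    - *Cycle:* $k_{t+1}=k_s$ for some $s\le t$.
>    - *Path:* $k_{t+1}$ has no claim. In this case set $s=1$.
> 7. For $a=s,\dots,t$, buyer $i_a$ gives up $k_{a+1}$ and receives $k_a$.
> 8. In the path case, if $e$ is an item, remove it from its previous holder. If $k_{t+1}$ is an item, give it to buyer $1$.
> 9. Return to Line 2.

The difficulty lies in Line 7. A buyer may appear many times in the trade, and swaps that are profitable separately can be harmful together. This is the effect that Theorem 2 exploits.

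Line 4 prevents it. All best replacements rise by one unit together, so each of them is still a best replacement afterwards. Any symbol claimed later becomes strictly worse than them. The order of the claims in time therefore gives the swaps of each buyer a triangular structure. Under gross substitutes, this structure makes their values add up exactly.

### 6.1 Theoretical Analysis

**Theorem 5.** *For integer valuations and every adversary reporting replacement lists, CAT finds an exact Walrasian equilibrium within $(mM+1)^2$ trials. It posts only prices in $\{0,\dots,M\}$, stores $O(m)$ integers, and uses $O(m)$ operations per trial.*

In particular, CAT solves the markets of Theorems 2 and 3 in $O(m^2)$ trials. A buyer need not list her ties if she breaks them at random.

**Corollary 1.** *Let valuations be integers and $\varepsilon=0$. Suppose the adversary chooses a pair $(i,j)$ that admits an improving move, and the buyer then reports a fresh uniform sample from $K_i(j)$. For every $\delta\in(0,1)$, an exact equilibrium can be found with probability at least $1-\delta$ in $\mathrm{poly}(n,m,M,\log(1/\delta))$ trials.*

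Both proofs are in Appendix C.

## 7 Conclusion

We studied how to learn a Walrasian equilibrium when each trial produces one adversarially chosen complaint. Improving moves and favorite bundles both require exponentially many trials. Best replacements allow a number of trials that is polynomial in the number of items and the value range, for any number of buyers.

Three questions remain open. The first is whether the dependence on $M$ can be made polylogarithmic. The second is whether a single best replacement suffices for exact equilibria when ties are broken adversarially. The third is whether favorite bundles suffice for approximate equilibria, since the proof of Theorem 3 relies on exact ties.

## References

- Alon, N.; Moran, S.; and Moran, S. 2026. Sorting from counterexamples. arXiv:2608.21579.
- Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2.
- Angluin, D. 1990. Negative results for equivalence queries. *Machine Learning* 5.
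- Bei, X.; Chen, N.; and Zhang, S. 2013. On the complexity of trial and error. *STOC*.
- Bei, X.; Chen, N.; and Zhang, S. 2015. Solving linear programming with constraints unknown. *ICALP*.
- Blum, A.; Jackson, J.; Sandholm, T.; and Zinkevich, M. 2004. Preference elicitation and query learning. *JMLR* 5.
- Braverman, M.; Livni, R.; Mansour, Y.; Moran, S.; and Nissim, K. 2026. Learning from equivalence queries, revisited. arXiv:2604.04535.
- Demange, G.; Gale, D.; and Sotomayor, M. 1986. Multi-item auctions. *Journal of Political Economy* 94.
- Emamjomeh-Zadeh, E.; Gonczarowski, Y. A.; and Kempe, D. 2020. The complexity of interactively learning a stable matching by trial and error. *EC*.
- Emamjomeh-Zadeh, E.; and Kempe, D. 2017. A general framework for robust interactive learning. *NeurIPS*.
- Fujishige, S.; and Yang, Z. 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28.
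- Gul, F.; and Stacchetti, E. 1999. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87.
- Jagadeesan, M.; Wei, A.; Wang, Y.; Jordan, M. I.; and Steinhardt, J. 2021. Learning equilibria in matching markets from bandit feedback. *NeurIPS*.
- Kelso, A. S.; and Crawford, V. P. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50.
- Knuth, D. E. 1974. The asymptotic number of geometries. *Journal of Combinatorial Theory, Series A* 16.
- Lahaie, S.; and Parkes, D. C. 2004. Applying learning algorithms to preference elicitation. *EC*.
- Lehmann, B.; Lehmann, D.; and Nisan, N. 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55.
- Murota, K. 1996. Valuated matroid intersection I and II. *SIAM Journal on Discrete Mathematics* 9.
- Murota, K.; and Shioura, A. 1999. M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24.
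- Nisan, N.; and Segal, I. 2006. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129.
- Paes Leme, R. 2017. Gross substitutability: an algorithmic survey. *Games and Economic Behavior* 106.
- Paes Leme, R.; and Wong, S. C.-W. 2020. Computing Walrasian equilibria: fast algorithms and structural properties. *Mathematical Programming* 179.
- Shioura, A. 1998. Minimization of an M-convex function. *Discrete Applied Mathematics* 84.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 1

The true profile is always an available guess, and every guess has an equilibrium (Kelso and Crawford 1982). Each complaint identifies a buyer $i$ and a bundle $S$ with $u_i(S)>u_i(X_i)$. By integrality,
$$v_i(S)-v_i(X_i)\ge c,\qquad c=\lfloor p(S)-p(X_i)\rfloor+1 .$$
The learner records this inequality. The current guess violates it, so it is new. The true profile satisfies it, and all values lie in $[0,mM]$, so $-mM<c\le mM$. There are at most $n\cdot4^m\cdot2mM$ such inequalities. ∎

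### A.2 Proof of Theorem 2

**The market.** Let $d=m/2$, and split the items into pairs $P_1,\dots,P_d$. Indices are cyclic, so $d+1$ means $1$. A *transversal* is a bundle with exactly one item from each pair. Draw a transversal $T$ uniformly at random.

Buyer 2 has the fixed assignment valuation
$$v_2(S)=4\cdot|\{s:S\cap P_s\ne\emptyset\}|.$$
Buyer 1 has slots $1,\dots,d$. Both items of $P_s$ can fill slot $s$ with weight $1$. The item in $P_s\cap T$ can instead fill slot $s+1$, with weight $1$ if $s<d$ and weight $2$ if $s=d$. Let $w(S)$ be the maximum weight of a matching from $S$ to the slots, and set
$$v_1(S)=|S|+w(S).$$
This is an assignment valuation: add $1$ to every weight and give each item a private slot of weight $1$. The marginal value of any new item lies in $[1,3]$.

We first show that
$$w(S)=d\qquad\text{for every transversal }S\ne T. \tag{1}$$
Matching the item from $P_s$ to slot $s$, for every $s$, gives weight $d$. Only one edge has weight $2$, so a matching with fewer than $d$ edges has weight at most $d$. Now consider a matching with $d$ edges. If the item from $P_s$ fills slot $s+1$, then the item from $P_{s+1}$ must fill slot $s+2$, and so on around the cycle. This forces $S=T$, which proves (1).

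**The complaints.** We define an answer to each trial $(p,X)$ that does not depend on $T$. Use the first case that applies, and break ties by a fixed rule.

*Case 1: buyer 2 has a move with gain larger than $\varepsilon$.* Report it.

*Case 2: $X_1\cap P_s=\emptyset$ for some $s$.* Some $k\in P_s$ has $p_k\le\varepsilon$. Indeed, an unassigned item has price zero. If neither item is unassigned, buyer 2 holds both and can drop either without losing value, so both prices are at most $\varepsilon$. Report the move $(0,k)$ of buyer 1. Its gain is at least $1-\varepsilon>\varepsilon$.

*Case 3: $P_s\subseteq X_1$ for some $s$.* Take $j\in P_s$. Buyer 2 would gain $4-p_j$ by adding $j$, so $p_j\ge4-\varepsilon$. Report the move $(j,0)$ of buyer 1. Its gain is at least $p_j-3\ge1-\varepsilon>\varepsilon$.

*Case 4: $X_1$ is a transversal.* Write $P_s=\{x_s,y_s\}$ with $x_s\in X_1$. Either $y_s$ is unassigned, or buyer 2 holds it and gains at most $\varepsilon$ by swapping it for $x_s$. In both cases $p_{y_s}\le p_{x_s}+\varepsilon$. Define
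$$\ell_s=\mathbf 1\{s=d\}+p_{x_{s+1}}-p_{y_s}.$$
Then $\sum_s\ell_s\ge1-d\varepsilon$. Since $\varepsilon<1/(2d)$, an index $s$ maximizing $\ell_s$ satisfies $\ell_s\ge1/d-\varepsilon>\varepsilon$. Report the move $(x_{s+1},y_s)$ of buyer 1.

After this move she holds both items of $P_s$. The one in $T$ can fill slot $s+1$, and the other can fill slot $s$. Every remaining item fills the slot of its own pair. Hence
$$w(X_1-x_{s+1}+y_s)\ge d+\mathbf 1\{s=d\}.$$
If $X_1\neq T$, then (1) shows that the gain is at least $\ell_s>\varepsilon$.

Thus the answer is a valid complaint whenever $X_1\ne T$. For a fixed trial, $X_1=T$ has probability at most $2^{-d}$. Lemma 1 below, with $\theta=2^{-d}$, completes the proof. ∎

### A.3 Proof of Theorem 3

**The market.** Let $d=m/6$. Split the items into $d$ groups of six consecutive items, and split each group into two blocks of three consecutive items. Buyers 2 and 3 both value a bundle at the number of blocks that it meets.

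In each block, assign three fixed colors to the three items by an independent uniform bijection. Let
$$v_1(S)=\sum_{\text{groups }G}\min\{2,\ \text{number of colors in }S\cap G\}.$$
The valuations of buyers 2 and 3 are rank functions of a partition matroid. The valuation $v_1$ is the rank function of a direct sum of truncated partition matroids.

Each valuation is at most $2d$. Welfare $6d$ is attainable: give every buyer one item from each block, with two different colors for buyer 1 in each group. By Lemma 7, every equilibrium therefore has welfare $6d$. This requires buyers 2 and 3 to meet every block. Buyer 1 must then hold exactly one item from each block, and her two items in each group must have different colors. So a fixed trial is an equilibrium with probability at most $(2/3)^d$.

**The complaints.** If buyer 2 or buyer 3 does not demand her bundle, report that buyer and her favorite bundle. This answer does not depend on the colors.

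Otherwise, consider a block whose lowest price $c$ is less than $1$. The utilities of buyers 2 and 3 are sums over blocks, so each of them holds an item of price $c$ in this block. The block therefore contains at least two items of price $c$.

Define a bundle $B(p)$ one group at a time. Let $c$ be the lowest price in the group. If $c\ge1$, take nothing. If $c<1$, take the first two items of price $c$. By the previous paragraph, these two items lie in the same block, so their colors differ.

Any $r$ items of the group give buyer 1 utility at most
$$\min\{2,r\}-rc\le 2\max\{1-c,0\},$$
and $B(p)$ attains the right-hand side. Hence she demands $B(p)$ under every coloring. Her smallest demanded bundles contain two items of the lowest price from each group with $c<1$, and nothing from the other groups. So $B(p)$ is the lexicographically first of them.

Report buyer 1 and $B(p)$. This answer does not depend on the colors, and it is valid unless the trial is an equilibrium. Apply Lemma 1 with $\theta=(2/3)^d$. ∎

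**Lemma 1.** *Fix a distribution over finitely many markets and a rule $R$ that maps trials to answers. Suppose that, for every trial, the answer of $R$ is a valid complaint with probability at least $1-\theta$. Then every learner has a market and an adversary against which it needs at least $1/(2\theta)$ expected trials.*

*Proof.* The adversary follows $R$ whenever its answer is valid. Fix the learner's random bits, and consider the sequence of trials that it would submit if it always received the answers of $R$. This sequence does not depend on the market. With probability at least $1-t\theta$, the first $t$ answers are all valid, and then the real run takes more than $t$ trials. The expected number of trials is therefore at least
$$\sum_{t\ge0}\max\{1-t\theta,0\}\ge\int_0^{1/\theta}(1-x\theta)\,dx=\frac1{2\theta}.$$
Average over the random bits, and choose a market on which the expectation is at least this large. ∎

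## Appendix B: Analysis of the LAA Algorithm

### B.1 Proof of Theorem 4

An item is assigned when its price first rises, and it stays assigned afterwards. So every submitted pair $(p,X)$ is a trial.

For the analysis, define personal prices
$$q^i_k=p_k-\varepsilon\cdot\mathbf 1\{k\in X_i\}.$$
We claim that at every trial,
$$\text{each }X_i\text{ is contained in a bundle that buyer }i\text{ demands at }q^i. \tag{2}$$

This holds initially because all bundles are empty. Suppose it holds when the complaint $(i,j,k)$ arrives. Passing from $p$ to $q^i$ lowers the gains of all moves $(j,\cdot)$ by the same amount, $\varepsilon\cdot\mathbf 1\{j\neq0\}$. So at prices $q^i$, the symbol $k$ is still a best replacement for $j$, and its gain is positive. By Lemma 2 below, $k$ is an item, and $X_i+k$ is contained in a bundle demanded at $q^i$.

The update leaves $q^i$ unchanged, so (2) continues to hold for buyer $i$. For any other buyer $i'$, the vector $q^{i'}$ changes only through an increase in coordinate $k$. Her new bundle is a subset of her old one and does not contain $k$. Definition 1 shows that (2) continues to hold for her as well.

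When $k$ is reported, it belongs to a bundle demanded at $q^i$, so $p_k=q^i_k\le M$. Each report raises $p_k$ by $\varepsilon$. Hence each item is reported at most $M/\varepsilon+1$ times. Summing over the items and adding the accepted trial proves the theorem. ∎

**Lemma 2.** *Let $u$ be a buyer's utility at fixed prices, and let $S$ be contained in a demanded bundle. Let $j\in S\cup\{0\}$, and let $k$ maximize $u(S-j+k)$ over $(E\setminus S)\cup\{0\}$. If $u(S-j+k)>u(S)$, then $k\ne0$, and $S+k$ is contained in a demanded bundle.*

*Proof.* Let $D\supseteq S$ be demanded, and put $Y=S-j+k$.

Suppose $k=0$. Then $j$ is an item. Apply the exchange property (Lemma 5) to the bundles $D,Y$ and the symbol $j$. Since $Y\subset D$, the only possible exchange partner is $0$. Thus
$$u(D)+u(Y)\le u(D-j)+u(S)\le u(D)+u(S),$$
which contradicts $u(Y)>u(S)$. So $k$ is an item.

If $k\in D$, we are done. Otherwise, apply Lemma 5 to $Y,D$ and $k$. It gives $l\in(D\setminus Y)\cup\{0\}$ with
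$$u(Y)+u(D)\le u(S-j+l)+u(D+k-l).$$
Since $D$ is demanded, $u(S-j+l)\ge u(Y)>u(S)$, and so $l\ne j$. Therefore $l\in(E\setminus S)\cup\{0\}$, and the choice of $k$ gives $u(S-j+l)\le u(Y)$. The displayed inequality now shows that $D+k-l$ is demanded. This bundle contains $S+k$. ∎

## Appendix C: Analysis of the CAT Algorithm

### C.1 Proof of Theorem 5

All items remain assigned throughout the algorithm. A phase ends as soon as an item price reaches $M+1$, so all posted prices lie in $\{0,\dots,M\}$. Every trial of a phase except the last increases the sum of the item prices by at least one. A phase therefore has at most $mM+1$ trials.

By Lemma 3 below, each trade increases the welfare by at least one. The welfare lies in $[0,mM]$, so there are at most $mM$ trades and at most $mM+1$ phases. This gives the bound $(mM+1)^2$.

The algorithm stores a holder for each item, and a price and a claim for each symbol. Processing a complaint, including any trade, takes $O(m)$ operations. ∎

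**Lemma 3.** *Each execution of Lines 6–8 of CAT increases the welfare by at least one.*

*Proof.* Fix a phase with allocation $X$, and write
$$g_i(j,k)=v_i(X_i-j+k)-v_i(X_i).$$

**Step 1: properties of claims.** Let $p$ be the prices at the end of the phase, including $p_0$. Suppose that $(i,j)$ is then the claim on $k$. We show:

- **(a)** $g_i(j,k)+p_j-p_k\ge0$. The left side is at least $1$ if $p_j$ rose at a later trial than the one that made the claim.
- **(b)** $g_i(j,k)-p_k\ge g_i(j,k')-p_{k'}$ for every $k'\in(E\setminus X_i)\cup\{0\}$. The inequality is strict if $p_{k'}$ rose at a later trial than the one that made the claim.

Consider the complaint $(i,j,K)$ that made the claim. At that trial, all moves $(j,k')$ with $k'\in K$ had the same integer gain $\gamma\ge1$. All other moves $(j,k')$ had gain at most $\gamma-1$. Also $j\notin K$: an item $j$ lies in $X_i$, and the move $(0,0)$ has gain zero.

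Line 4 lowers the gains for $k'\in K$ to $\gamma-1$ and leaves the others unchanged. So the weak inequalities in (a) and (b) hold immediately afterwards. From then on $p_k$ stays constant, since any increase would overwrite the claim. All other prices can only rise, in unit steps. This proves (a) and (b).

**Step 2: the values of the moves add up.** In Line 7, the received symbols $k_s,\dots,k_t$ are distinct. The surrendered symbols $k_{s+1},\dots,k_{t+1}$ are also distinct. Claims made at the same trial share their surrendered symbol, so the claims used in Line 7 were made at distinct trials.

Fix a buyer, and order her moves by the times of their claims. By (b), they satisfy the hypothesis of Lemma 4 with $\pi=p$. Hence Line 7 changes the sum of the buyers' values by exactly
$$G=\sum_{a=s}^t g_{i_a}(k_{a+1},k_a).$$

**Step 3: the cycle case.** Each item on the cycle passes from its holder to its claimant, so the result is an allocation. Prices cancel around the cycle, which gives
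$$G=\sum_{a=s}^t\Big(g_{i_a}(k_{a+1},k_a)+p_{k_{a+1}}-p_{k_a}\Big).$$
Every term is nonnegative by (a). Let $k$ be the symbol on the cycle with the most recent claim. Some move on the cycle surrenders $k$. It receives a symbol other than $k$, because $j\notin K$ in every complaint. Its claim was therefore made before the last increase of $p_k$. By (a), its term is at least $1$. Thus $G\ge1$.

**Step 4: the path case.** The symbol $k_{t+1}$ has no claim, so its price is zero. Summing (a) along the path gives
$$G\ge p_{k_1}-p_{k_{t+1}}=p_e .$$
If $e=0$, then $p_e=1$. If $e$ is an item, then $p_e=M+1$, and removing $e$ from its previous holder loses at most $M$. Giving the released item $k_{t+1}$, if there is one, to buyer 1 loses nothing. After Line 8 each item has exactly one holder, and the welfare has increased by at least one. ∎

The next lemma is a triangular case of the unique-max lemma of Murota (1996). We give a proof that also covers moves involving $0$.

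**Lemma 4.** *Let $v$ satisfy gross substitutes, and let $S$ be a bundle. Write $g(j,k)=v(S-j+k)-v(S)$. Let $j_1,\dots,j_r\in S\cup\{0\}$ be distinct, and let $k_1,\dots,k_r\in(E\setminus S)\cup\{0\}$ be distinct. Suppose that, for some $\pi\in\mathbb R^{E\cup\{0\}}$, the numbers $h_{ab}=g(j_a,k_b)-\pi_{k_b}$ satisfy*
$$h_{ab}\le h_{aa}\ \text{ for all }a,b,\qquad h_{ab}<h_{aa}\ \text{ whenever }a<b.$$
*Then making all the moves $(j_a,k_a)$ changes the value of $S$ by $\sum_a g(j_a,k_a)$.*

*Proof.* We use induction on $r$. The case $r\le1$ is immediate. Let $S'=S-j_1+k_1$, and define $g'$ and $h'$ from $S'$ in the same way.

Fix $a,b\ge2$, and apply Lemma 6 to the moves $(j_1,k_1)$ and $(j_a,k_b)$. Subtract $v(S)+v(S')+\pi_{k_b}$ from its three quantities. We find that the maximum of
$$h'_{ab},\qquad h_{ab},\qquad h_{a1}+h_{1b}-h_{11}$$
is attained at least twice. The third quantity is strictly less than $h_{aa}$, because $h_{1b}<h_{11}$ and $h_{a1}\le h_{aa}$.

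Taking $b=a$ gives $h'_{aa}=h_{aa}$, that is, $g'(j_a,k_a)=g(j_a,k_a)$. For general $b$,
$$h'_{ab}\le\max\{h_{ab},\ h_{a1}+h_{1b}-h_{11}\}\le h'_{aa},$$
and the last inequality is strict if $a<b$. So the remaining moves satisfy the hypothesis at $S'$, and their individual values are unchanged. The induction hypothesis completes the proof. ∎

### C.2 Proof of Corollary 1

Set
$$L=\Big\lceil(m+1)\ln\frac{(n+m)(m+1)(mM+1)^2}{\delta}\Big\rceil .$$
Repeat each rejected trial of CAT until the adversary has chosen some pair $(i,j)$ a total of $L$ times. There are $n+m$ such pairs, so this takes at most $(n+m)L$ repetitions. Give CAT the set of replacements observed for that pair.

For the analysis, draw in advance $L$ independent uniform samples from $K_i(j)$ for each pair. Each set $K_i(j)$ has at most $m+1$ elements. The probability that the samples for some pair miss an element is at most
$$(n+m)(m+1)\,e^{-L/(m+1)}\le\frac{\delta}{(mM+1)^2}.$$
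By a union bound over the trials of CAT, all lists are correct with probability at least $1-\delta$. On this event, Theorem 5 gives an equilibrium within $(n+m)L(mM+1)^2$ trials. ∎

## Appendix D: Technical Lemmas

For a bundle $S$, define $x(S)\in\mathbb Z^{E\cup\{0\}}$ by $x_0(S)=-|S|$ and $x_k(S)=\mathbf 1\{k\in S\}$ for $k\in E$. A move $(j,k)$ changes this vector by $\mathbf e_k-\mathbf e_j$, where $\mathbf e_k$ denotes a unit vector.

Fujishige and Yang (2003) proved that gross substitutes valuations are exactly the M$^\natural$-concave set functions of Murota and Shioura (1999). We use this result in the following form.

**Lemma 5 (Exchange property).** *Let $v$ satisfy gross substitutes. For all bundles $S,S'$ and every symbol $k$ with $x_k(S)>x_k(S')$, there is a symbol $l$ with $x_l(S)<x_l(S')$ and*
$$v(S)+v(S')\le v(S-k+l)+v(S'+k-l).$$

The total price is the same on both sides, so the inequality also holds for utilities.

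**Lemma 6.** *Let $v$ satisfy gross substitutes, and let $(j,k)$ and $(j',k')$ be moves at $S$ with $j\ne j'$ and $k\ne k'$. Then the maximum of the following three numbers is attained at least twice:*
$$\begin{aligned}
A&=v(S)+v(S-j-j'+k+k'),\\
B&=v(S-j+k)+v(S-j'+k'),\\
C&=v(S-j+k')+v(S-j'+k).
\end{aligned}$$

*Proof.* Suppose first that the four symbols are distinct, and let $z=x(S)-\mathbf e_j-\mathbf e_{j'}$. The six bundles above have the vectors $z+\mathbf e_a+\mathbf e_b$, where $\{a,b\}$ ranges over the two-element subsets of $\{j,j',k,k'\}$. The numbers $A,B,C$ correspond to the three ways of splitting these symbols into two pairs. Lemma 5, applied to the two bundles of one splitting, produces another splitting whose total value is at least as large. So the maximum is not unique.

Otherwise, $0$ occurs in both $\{j,j'\}$ and $\{k,k'\}$. Interchanging $j$ with $j'$, or $k$ with $k'$, only interchanges $B$ and $C$. We may therefore assume $j'=k'=0$. Then $A=B$. Lemma 5, applied to $S+k$, $S-j$ and the symbol $k$, has $0$ as its only possible exchange partner. This gives $C\le A$. ∎

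**Lemma 7.** *In an $\varepsilon$-equilibrium $(p,X)$, every buyer $i$ and bundle $Y$ satisfy*
$$u_i(Y)\le u_i(X_i)+\varepsilon\,|X_i\triangle Y|.$$
*Moreover, the welfare of $X$ is within $2m\varepsilon$ of the optimum.*

*Proof.* We use induction on $|X_i\triangle Y|$. The coordinates of each vector $x(\cdot)$ sum to zero. So if $Y\ne X_i$, some symbol $k$ has $x_k(Y)>x_k(X_i)$. Lemma 5 gives a move $(l,k)$ at $X_i$ with
$$u_i(Y)\le u_i(Y-k+l)+u_i(X_i-l+k)-u_i(X_i)\le u_i(Y-k+l)+\varepsilon .$$
The bundle $Y-k+l$ is strictly closer to $X_i$, which proves the first claim.

For the second claim, sum the first over the bundles $Y_i$ of an optimal allocation. Then use $\sum_i|X_i\triangle Y_i|\le2m$ and $\sum_ip(Y_i)\le p(E)=\sum_ip(X_i)$. ∎
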